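\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,float}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Semidefinite programming bounds for low-rate\\ constant weight codes at exponential levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract.} Let $A_k(n,d,w)$ be the semidefinite programming upper bound, based on $k$-tuples of words, on the size of a binary code of length $n$, constant weight $w$ and minimum distance at least $d$. Suppose that $w/n$ is bounded away from $0$ and $1$, that $d\le 2(1-\eps)w(n-w)/n$ for a small fixed $\eps>0$, and that $n$ is large. We prove that $A_k(n,d,w)\ge \exp(c\,\eps^2\ln(1/\eps)\,n)$ for every $2\le k\le\exp(c\,\eps^2n)$, where $c>0$ is an absolute constant. The same holds for unrestricted binary codes with $d\le(1-\eps)n/2$. Hence, as $\eps\to0$, no subexponential level of the hierarchy improves the McEliece--Rodemich--Rumsey--Welch rate bound by more than a constant factor. The range of $k$ is optimal up to the value of $c$, unless the Gilbert--Varshamov bound can be improved exponentially.

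\medskip
\noindent\textbf{Keywords:} constant weight code, semidefinite programming, Lasserre hierarchy, sum of squares, Delsarte bound, Gilbert--Varshamov bound.

\noindent\textbf{MSC 2020:} 94B65, 90C22, 68Q17, 05D40.

\section{Introduction}

Fix integers $0<w<n$, and let $F\subseteq\F_2^n$ be the set of words of weight $w$. Write $d_H$ for the Hamming distance. The largest size of a subset of $F$ in which distinct words have distance at least $d$ is denoted by $A(n,d,w)$. The average distance between two words of $F$ is
\[
d_0:=2w(n-w)/n .
\]
Codes of exponential size exist only for $d<d_0$. This paper is concerned with the range $d=(1-\eps)d_0$, where $w/n$ tends to a fixed number in $(0,1)$ and $\eps>0$ is small.

In this range even the order of magnitude of the rate $\frac1n\ln A(n,d,w)$ is unknown. The Gilbert--Varshamov lower bound is $(\frac12+o(1))\eps^2$ as $\eps\to0$. The upper bound that McEliece, Rodemich, Rumsey and Welch~\cite{mrrw} derived from Delsarte's linear program~\cite{delsarte} is $(\frac12+o(1))\eps^2\ln(1/\eps)$.

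Delsarte's bound is the first member $A_2(n,d,w)$ of a nonincreasing sequence of semidefinite programming bounds $A_k(n,d,w)$, which ends at $A(n,d,w)$. Polak~\cite{polak} showed that $k=4$ already improves many entries in the tables and gives $A(22,8,10)=616$ and $A(22,8,11)=672$. One may hope that a larger $k$, possibly growing with $n$, removes the factor $\ln(1/\eps)$ or at least a part of it. We show that this does not happen before $k$ is exponentially large.

\begin{theorem}\label{main}
For every $\omega_0\in(0,\frac12)$ there is an $\eps_0>0$ such that the following holds for every $\eps\in(0,\eps_0)$ and all $n\ge n_0(\omega_0,\eps)$. If $\omega_0\le w/n\le1-\omega_0$ and $d\le(1-\eps)d_0$, then
\[
A_k(n,d,w)\ \ge\ \exp\big(10^{-8}\,\eps^2\ln(1/\eps)\,n\big)\qquad\text{for all }\ 2\le k\le\exp\big(10^{-5}\eps^2n\big).
\]
\end{theorem}

Together with~\cite{mrrw}, this determines the exponent of all these bounds up to an absolute constant factor; see Table~\ref{rates}. No attempt was made to optimize the constants.

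\begin{table}[H]
\centering
\begin{tabular}{l|l|l}
quantity & lower bound on the rate & upper bound on the rate\\\hline
$A(n,d,w)$ & $\Omega(\eps^2)$ & $O(\eps^2\ln(1/\eps))$\\
$A_k(n,d,w)$, $\ 2\le k\le\exp(10^{-5}\eps^2n)$ & $\boldsymbol{\Omega(\eps^2\ln(1/\eps))}$ & $O(\eps^2\ln(1/\eps))$
\end{tabular}
\caption{\small Rates for $d=(1-\eps)d_0$, when first $n\to\infty$ and then $\eps\to0$. The bold entry is Theorem~\ref{main}.}
\label{rates}
\end{table}

The range of $k$ is close to the largest for which one can expect such a statement. It is standard that $A_k(n,d,w)=A(n,d,w)$ as soon as $k\ge2A(n,d,w)$ (see~\cite{laurent03}). So if Theorem~\ref{main} held with $10^{-5}$ replaced by a constant larger than $\frac12$, then for small $\eps$ there would be constant weight codes exponentially larger than the Gilbert--Varshamov bound.

\subsection{The upper bounds \texorpdfstring{$A_k(n,d,w)$}{Ak(n,d,w)} and \texorpdfstring{$A_k(n,d)$}{Ak(n,d)}}\label{defs}

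We recall the definition from~\cite{gms,polak}. Let $\mathcal C_k$ be the collection of subsets of $F$ of size at most $k$. For $x:\mathcal C_k\to\R$ and $D\in\mathcal C_k$, let $M_{k,D}(x)$ be the matrix with entries $x(C\cup C')$, where $C$ and $C'$ run over the sets $C\supseteq D$ with $|D|+2|C\setminus D|\le k$. Then
\begin{align}\label{Ak}
A_k(n,d,w):=\max\Big\{\sum_{v\in F}x(\{v\})\ \Big|\ &x(\emptyset)=1,\ \ x(S)=0\text{ if }d_{\min}(S)<d,\\[-0.8em]
&M_{k,D}(x)\text{ is positive semidefinite for all }D\in\mathcal C_k\Big\}.\notag
\end{align}
Each $M_{k,D}(x)$ is a principal submatrix of the \emph{moment matrix} $(x(S\cup T))_{|S|,|T|\le k}$ of the Lasserre hierarchy (cf.~\cite{laurent07}). We will make this larger matrix positive semidefinite, so Theorem~\ref{main} also holds for level $k$ of that hierarchy. It holds as well for the relaxation $B_k(n,d,w)\ge A_k(n,d,w)$ of~\cite{polak}.

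The bound $A_k(n,d)$ of Gijswijt, Mittelmann and Schrijver~\cite{gms} for unrestricted codes is defined by~\eqref{Ak} with $\F_2^n$ in place of $F$. A feasible solution on $F$ can be extended by zero. Theorem~\ref{main}, applied with $w=\lfloor n/2\rfloor$ and $\eps/2$, therefore gives the following.

\begin{corollary}
Let $\eps>0$ be sufficiently small, $n\ge n_0(\eps)$ and $d\le(1-\eps)n/2$. Then $A_k(n,d)\ge\exp(10^{-9}\eps^2\ln(1/\eps)n)$ for all $2\le k\le\exp(10^{-6}\eps^2n)$.
\end{corollary}

\subsection{Exploiting cancellation}

Our feasible solution is built from a function $f$ on pairs of words that equals $-1$ on all forbidden pairs. Two scales are involved. The absolute value of $f$ is at most $q$ on average, and this decides how large $k$ may be. Averages of products of values of $f$ are far smaller, by cancellation, and this decides the objective value.

\begin{definition}\label{kernel}
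Let $0<q<1$, let $K\ge1$ be an integer, and put $r:=8K$ and $\ell:=q^{-1/100}$. Let $\Omega$ be a finite set of size $N\ge q^{-24K^2}$. A symmetric function $f:\Omega\times\Omega\to\R$ is a \emph{$(q,K)$-kernel} if the following hold, where $y,y_1,y_2,\ldots$ are independent and uniform in $\Omega$.
\begin{enumerate}[(K1)]
\item Every value of $f$ is equal to $-1$ or lies in $[-q,q]$.
\item For every simple graph $H$ with at most $\ell$ vertices,
\[
\E\Big[\mathbf 1[\text{the $y_i$, $i\in V(H)$, are distinct}]\prod_{ij\in E(H)}|f(y_i,y_j)|\Big]\le q^{|E(H)|}.
\]
\item If $a_1,\ldots,a_s\in\Omega$ are distinct and $s\le r$, then $\E\prod_i|f(a_i,y)|\le q^s$.
\item Let $a_1,\ldots,a_s\in\Omega$ be distinct, with $1\le s\le r$. Let $(b_i)$ and $(c_i)$ be lists in $\Omega\setminus\{a_1,\ldots,a_s\}$, repetitions allowed, of lengths at most $r$ and $\ell$ respectively. Then
\[
\Big|\E\prod_if(a_i,y)\prod_if(b_i,y)\prod_i\big(1+f(c_i,y)\big)\Big|\le q^{Ks}.
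\]
\end{enumerate}
A set $S\subseteq\Omega$ is \emph{compatible} if $f(u,v)\ne-1$ for all distinct $u,v\in S$.
\end{definition}

\begin{theorem}\label{general}
There is an absolute constant $q_0>0$ with the following property. Let $f$ be a $(q,K)$-kernel on $\Omega$ with $q\le q_0$, and let $1\le k\le q^{-1/250}$. Then there is a real function $x$ on the subsets of $\Omega$ of size at most $2k$ such that $x(\emptyset)=1$, $x$ vanishes on incompatible sets, the matrix $(x(S\cup T))_{|S|,|T|\le k}$ is positive semidefinite, and
\[
\sum_{v\in\Omega}x(\{v\})\ge\tfrac1{10}\,q^{-K/16}.
\]
\end{theorem}

\begin{proposition}\label{exists}
Let $\omega_0\le w/n\le1-\omega_0$, let $\eps>0$ be sufficiently small in terms of $\omega_0$, and let $n$ be sufficiently large in terms of $\omega_0$ and $\eps$. Put
\[
q:=\exp(-\eps^2n/150),\qquad K:=\lfloor10^{-4}\ln(1/\eps)\rfloor .
\]
Then there is a $(q,K)$-kernel $f$ on some $\Omega\subseteq F$ such that $f(u,v)=-1$ for all distinct $u,v\in\Omega$ with $|d_H(u,v)-d_0|\ge\eps d_0$.
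\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Theorem~\ref{general} to the kernel of Proposition~\ref{exists}, and put $x(S):=0$ if $S\not\subseteq\Omega$. A compatible set has minimum distance at least $d$, so $x$ is feasible for~\eqref{Ak}. This works for all $k\le\exp(\eps^2n/37500)$, and the objective value is at least $\frac1{10}\exp(K\eps^2n/2400)$.
\end{proof}

Theorem~\ref{general} is proved in Sections~\ref{prelim} and~\ref{feasible}. Proposition~\ref{exists} is proved in Section~\ref{construction}, which can be read independently.

\subsection{Comparison with earlier bounds}

Samorodnitsky~\cite{sam} and Navon and Samorodnitsky~\cite{ns} proved lower bounds on the optimum of Delsarte's linear program. For binary codes these have order $\eps^2\ln(1/\eps)$. The precise rate of that program is the subject of recent work of Salmon~\cite{salmon}. These results concern $k=2$. Theorem~\ref{main} gives the same order of magnitude at exponentially many levels, with a much smaller constant. The bounds of~\cite{mrrw} have recently been improved; see~\cite{barg,gjl}. By Theorem~\ref{main}, a bound that follows from a subexponential level of~\eqref{Ak} cannot have a smaller order of magnitude at low rate. For \emph{linear} codes there is, by contrast, a hierarchy of linear programs that is exact at a level polynomial in $n$~\cite{cjj}.

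Lower bounds for high levels of the Lasserre hierarchy are known for cliques and stable sets in Erd\H{o}s--R\'enyi graphs; see Barak et al.~\cite{bhk}, Jones et al.~\cite{jprtx}, and also~\cite{kpx}. The language of ribbons, the cutting at leftmost minimum separators and the recursive factorization in Sections~\ref{prelim} and~\ref{factor} are taken from~\cite{bhk}; we include the proofs. Edges at the vertices common to both ends of a ribbon also receive separate treatment in~\cite{jprtx}. Our solution is a truncated Mayer series, as in the high-density expansions for hard spheres of~\cite{fp}. Obtaining small correlations by matching Gaussian moments is a familiar device; see for instance~\cite{dks}.

The norm estimates in~\cite{bhk,jprtx,kpx} use the independence of the edges. This is not available here, because exponentially many distances are determined by $n$ bits per word. The new ingredients are the deterministic estimate of Proposition~\ref{norms} and the construction of a kernel that gains a factor $q^K$ for \emph{each} $a_i$ in~(K4).

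\section{Preliminaries on ribbons}\label{prelim}

Fix a finite set $\Omega$ and an integer $k\ge1$. All graphs in this section are simple and have their vertices in $\Omega$. A \emph{ribbon} is a triple $R=(G,A,B)$, where $G$ is a graph and $A,B\subseteq V(G)$ have size at most $k$, such that no vertex outside $A\cup B$ is isolated. We call $A$ the \emph{left end}, $B$ the \emph{right end}, and the remaining vertices \emph{inner}. We write $V(R):=V(G)$ and $R^T:=(G,B,A)$. The \emph{order} of $R$ is $|V(G)\setminus A|+|V(G)\setminus B|$.

Given a graph $G$ and $A\subseteq V(G)$, define for $Y\subseteq V(G)$
\[
\partial Y:=\{y\in Y\mid y\in A\text{ or $y$ has a neighbour outside }Y\}.
\]
The function $Y\mapsto|\partial Y|$ is submodular. Indeed, the sets $Y^\circ:=Y\setminus\partial Y$ satisfy $(Y\cap Y')^\circ=Y^\circ\cap Y'^\circ$ and $(Y\cup Y')^\circ\supseteq Y^\circ\cup Y'^\circ$. By Menger's theorem, the maximum number of disjoint paths from $A$ to a set $Z$ is $\min_{Y\supseteq Z}|\partial Y|$. If this number is $|A|$, we say that $A$ is \emph{linked} to $Z$.

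A ribbon $(G,A,B)$ is a \emph{middle ribbon} if $|A|=|B|$ and $A$ is linked to $B$. It is a \emph{left ribbon} if
\begin{equation}\label{left}
\text{$B$ contains no edge},\qquad\partial B=B,\qquad|\partial Y|>|B|\ \text{ for all }Y\supsetneq B.
\end{equation}
Condition~\eqref{left} implies that no vertex outside $A$ is isolated, and that there are $|B|$ disjoint paths from $A$ to $B$. Taking $Y=V(G)$ shows that $|A|>|B|$, unless $V(G)=A=B$.

If $(G^-,A,U)$ is a left ribbon and $G^+$ is a graph with $V(G^-)\cap V(G^+)=U$, we call $G=G^-\cup G^+$ a \emph{splitting} of $(G,A)$ at $U$.

\begin{lemma}\label{cut}
Let $G$ be a graph and $A,Z\subseteq V(G)$, with $|A|\le k$.
\begin{enumerate}[(i)]
\item There is a unique splitting of $(G,A)$ such that $Z\subseteq V(G^+)$ and $U$ is linked to $Z$ in $G^+$.
\item For any splitting and any $B\subseteq V(G^+)$, the triple $(G,A,B)$ is a left ribbon if and only if $(G^+,U,B)$ is one.
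\end{enumerate}
\end{lemma}

\begin{proof}
Consider a splitting and put $Y_0:=V(G^+)$. Let $\partial^-$ and $\partial^+$ refer to $(G^-,A)$ and $(G^+,U)$. From $\partial^-U=U$ we get
\begin{equation}\label{boundaries}
\partial Y=\partial^+Y\ \text{ if }Y\subseteq Y_0,\qquad\partial Y=\partial^-(Y\cap V(G^-))\ \text{ if }Y\supseteq Y_0 .
\end{equation}
By submodularity and~\eqref{left}, every $Y$ satisfies
\begin{equation}\label{submod}
|\partial Y|\ge|\partial(Y\cap Y_0)|+|\partial(Y\cup Y_0)|-|U|\ge|\partial^+(Y\cap Y_0)|,
\end{equation}
and the last inequality is strict unless $Y\subseteq Y_0$. Part~(ii) follows from~\eqref{boundaries} and~\eqref{submod}.

If $U$ is linked to $Z$ in $G^+$, then~\eqref{submod} shows that $Y_0$ is the unique largest minimizer of $|\partial Y|$ over $Y\supseteq Z$. Moreover, $U=\partial Y_0$ and $G^+$ is the subgraph induced by $Y_0$. This proves uniqueness in~(i).

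For existence, let $Y_0$ be a largest minimizer, and define $U$ and $G^+$ in this way. Let $G^-$ consist of the vertices in $(V(G)\setminus Y_0)\cup U$ and the remaining edges. Then $\partial^-U=U$, so~\eqref{boundaries} holds. By the choice of $Y_0$, the triple $(G^-,A,U)$ is a left ribbon and $U$ is linked to $Z$.
\end{proof}

\section{Construction of a feasible solution}\label{feasible}

Throughout this section, $f$ and $k$ are as in Theorem~\ref{general}, and $q$ is smaller than a suitable absolute constant. We will often use that a product of at most $\ell^2$ factors $1+f(u,v)$ lies in $[0,2]$. All matrices are indexed by the subsets of $\Omega$ of size at most $k$, and $\|\cdot\|$ is the operator norm.

A \emph{chain} is a sequence of ribbons in which the right end of each ribbon is the left end of the next. Its \emph{outer ends} are the left end of the first ribbon and the right end of the last. Its vertex set is the union of the vertex sets, and its order $t$ is the sum of the orders. Its \emph{weight} is $N^{-t/2}\prod f(u,v)$, where the product runs over all edges $uv$ of all its ribbons. To a family of chains we associate a matrix of power series in a variable $z$: the $(A,B)$ entry is the sum of $z^t\cdot\text{weight}$ over all chains in the family with outer ends $A$ and $B$.

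Let $M(z)=\sum_tM_tz^t$ and $L(z)=\sum_tL_tz^t$ be the matrices of the families of all ribbons and of all left ribbons.

\subsection{A factorization}\label{factor}

Let $\rho$ be a chain with outer ends $B,B'$, and let $\gamma,\gamma'$ be left ribbons with right ends $B,B'$. Put
\begin{equation}\label{X}
X:=(V(\gamma)\setminus B)\cap(V(\rho)\cup V(\gamma')),\qquad X':=(V(\gamma')\setminus B')\cap(V(\rho)\cup V(\gamma)).
\end{equation}
The triple $(\gamma,\rho,\gamma'^T)$ is \emph{separated} if $X=X'=\emptyset$.

We define \emph{cores} recursively. A core of depth $0$ is a middle ribbon. If $\rho$ is a core of depth $i$, then the chain $(\gamma,\rho,\gamma'^T)$ is a core of depth $i+1$ provided that it is not separated, the left end of $\gamma$ is linked to $B\cup X$ in $\gamma$, and the left end of $\gamma'$ is linked to $B'\cup X'$ in $\gamma'$. A core of depth $i$ has order at least $i$. Let $Q^{(i)}(z)$ be the matrix of the family of cores of depth $i$, and put
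\[
Q(z)=\sum_tQ_tz^t:=\sum_{i\ge0}(-1)^iQ^{(i)}(z).
\]

\begin{proposition}\label{LQL}
We have $M(z)=L(z)Q(z)L(z)^T$.
\end{proposition}

\begin{proof}
Let $M^{(i)}$ be the matrix of the family of separated triples $(\sigma,\rho,\sigma'^T)$ in which $\rho$ is a core of depth $i$. It suffices to show that $M=M^{(0)}$ and $LQ^{(i)}L^T=M^{(i)}+M^{(i+1)}$. Both identities come from bijections that preserve outer ends, orders and weights.

Let $(G,S,T)$ be a ribbon. Lemma~\ref{cut}(i) with $(A,Z)=(S,T)$ gives a left ribbon $\sigma$ with ends $S,U$, and a graph $G^+$ in which $U$ is linked to $T$. Apply the lemma again, to $G^+$ with $(A,Z)=(T,U)$. This gives a left ribbon $\sigma'$ with ends $T,U'$, and a graph $G^0$ in which $U'$ is linked to $U$. As $\sigma'$ contains $|U'|$ disjoint paths from $T$ to $U'$, the set $U$ is linked to $T$ in $G^+$ if and only if it is linked to $U'$ in $G^0$. Also, $G$ has no isolated vertex outside $S\cup T$ if and only if $G^0$ has none outside $U\cup U'$. So $\rho=(G^0,U,U')$ is a middle ribbon and $(\sigma,\rho,\sigma'^T)$ is separated. By the uniqueness in Lemma~\ref{cut}, each such triple arises exactly once. Hence $M=M^{(0)}$.

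The matrix $LQ^{(i)}L^T-M^{(i)}$ belongs to the triples $(\sigma,\rho,\sigma'^T)$ that are not separated. Let $B,B',X,X'$ refer to such a triple. Split $\sigma$ into $\sigma_1$ and $\gamma$ by Lemma~\ref{cut}(i) with $Z=B\cup X$, and split $\sigma'$ into $\sigma_1'$ and $\gamma'$ with $Z=B'\cup X'$. By Lemma~\ref{cut}(ii), $\gamma$ and $\gamma'$ are left ribbons with right ends $B$ and $B'$. Every element of $X\setminus V(\rho)$ lies in $X'$, and vice versa, so the triple $\rho_1:=(\gamma,\rho,\gamma'^T)$ has the same sets $X,X'$. Thus $\rho_1$ is a core of depth $i+1$, and $(\sigma_1,\rho_1,\sigma_1'^T)$ is separated. Conversely, given such a separated triple, the unions $\sigma_1\cup\gamma$ and $\sigma_1'\cup\gamma'$ are left ribbons by Lemma~\ref{cut}(ii), and they have the same sets $X,X'$ as $\gamma$ and $\gamma'$. By uniqueness, the two operations are inverse to each other.
\end{proof}

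\subsection{Bounding the coefficients}

Put $\theta:=q^{K/32}$. Let $M_t'$ be the part of $M_t$ that comes from ribbons with at most $50k^2$ inner vertices.

\begin{proposition}\label{norms}
For $1\le t\le\ell/8$ we have
\[
\|Q_t\|\le\theta^{2t},\qquad\|L_t\|\le\theta^{2t-8k},\qquad\|M_t'\|\le\theta^{2t-8k}.
\]
Moreover, for every $t\ge0$, the entry $Q_t(A,B)$ is zero unless $A$ and $B$ are both compatible.
\end{proposition}

The proof occupies the rest of this subsection. We treat the three families of chains together, and put $k':=0$ for cores and $k':=k$ for the other two families.

\subsubsection{Reduction to shapes}

Given a chain of order $t$, take disjoint copies of the vertex sets of its ribbons, and identify the right end of each ribbon with the left end of the next. The resulting elements are called \emph{nodes}. A node lies in an interval of consecutive ribbons and has a \emph{value} in $\Omega$. Distinct nodes may have the same value, but not if they lie in a common ribbon.

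A node of a ribbon is \emph{passive} in that ribbon if it lies in both ends, and \emph{active} in it otherwise. A node is \emph{permanent} if it is passive in every ribbon of the chain. Let $I\subseteq\Omega$ be the set of values of the permanent nodes. Suppose that there are $v$ other nodes, of which $\alpha$ lie in the outer left end and $\beta$ in the outer right end. None of them lies in both, and $t=2v-\alpha-\beta\ge v$.

A pair of nodes can be an edge in at most one ribbon. For a core, this is the ribbon nearest to the middle one among those containing both nodes, by the first condition in~\eqref{left}. We say that the pair is \emph{available} in that ribbon. The other conditions in~\eqref{left}, and all linkage conditions, involve only the sets $\partial Y$ for $Y$ containing the right end. This gives two observations on membership of a chain in its family.
\begin{enumerate}[(a)]
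\item If a pair is available in a ribbon and lies inside one end of it, then membership does not depend on whether the pair is an edge.
\item An edge between a passive vertex and an inner vertex matters only for the requirement that the inner vertex is not isolated.
\end{enumerate}

We now sum over some of the edges, in two steps. First, by~(a), the sum over the available pairs inside the outer ends is a product of factors $1+f$. For fixed $I$, this is a function of the outer left end times a function of the outer right end, each with values in $[0,2]$. For a core all such pairs are available, which proves the last statement of Proposition~\ref{norms}. From now on we disregard pairs inside an outer end.

Second, give each remaining available pair a \emph{home}, which is a ribbon that contains both nodes and in which at least one of them is active. If possible, this is the ribbon in which the pair is available. Otherwise both nodes are passive in the middle ribbon of a core, and we take the first ribbon containing both. One of the two nodes is active there, since the pair is not inside the outer left end.

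For a ribbon $R$ and a node $y$ active in $R$, the \emph{pencil} of $(y,R)$ consists of the pairs with home $R$ that join $y$ to a passive node of $R$. Distinct pencils are disjoint. By~(a) and~(b), membership depends on the edges in a pencil only through whether there is at least one. Label the non-permanent nodes by $1,\ldots,v$, and order each pencil using these labels and a fixed order on $I$. If $f_1,f_2,\ldots$ are the values of $f$ on a pencil, then
\begin{equation}\label{cap}
\sum_{|J|\ge r}\ \prod_{i\in J}f_i=\sum_{|J|=r}\ \prod_{i\in J}f_i\prod_{i>\max J}(1+f_i).
\end{equation}
We apply this identity to every pencil. Afterwards, a pair that carries a factor $f$ is called a \emph{hard edge}, and a pair that carries a factor $1+f$ is called a \emph{soft edge}. Each pencil contains at most $r$ hard edges. Each soft edge has an endpoint that lies on at least $r$ hard edges. Each inner vertex lies on a hard edge.

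A \emph{shape} records the number of ribbons, the ribbons and ends in which each labelled node lies, which labelled nodes have equal values, and the hard edges. Here elements of $I$ are referred to by their position in $I$. The shape and $I$ determine the soft edges. There are at most $\ell^{5t+2e}$ shapes of order $t$ with $e$ hard edges.

Fix a shape and a set $I$ that occur together. Give the labelled nodes independent uniform values. For $a\in\Omega^\alpha$ and $b\in\Omega^\beta$, put
\[
\kappa(a,b):=\E\Big[\mathbf 1\cdot\prod_{\text{hard}}f\prod_{\text{soft}}(1+f)\ \Big|\ \text{the labelled nodes in the outer ends have values }a,b\Big].
\]
Here $\mathbf 1$ indicates that the values avoid $I$ and have exactly the prescribed equalities. Let $\|\kappa\|$ be the norm of the integral operator with kernel $\kappa$ with respect to the uniform probability measures. This is the norm of the matrix $N^{-(\alpha+\beta)/2}\kappa$.

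Up to a sign, a factor $1/v!$ and the two functions from the first step, the shape and $I$ contribute $N^{-(\alpha+\beta)/2}\kappa(a,b)$ to the entry $(I\cup a,I\cup b)$. Every vector $u$ satisfies $\sum_I\sum_au(I\cup a)^2\le k^\alpha\|u\|^2$, where $a$ runs over the tuples of distinct elements outside $I$. By the Cauchy--Schwarz inequality, the total contribution of the shape has norm at most
\begin{equation}\label{oneshape}
4k^{(\alpha+\beta)/2}\max_I\|\kappa\|\le4\ell^t\max_I\|\kappa\|.
\end{equation}

\subsubsection{Two estimates for a shape}

\begin{claim}\label{first}
We have $\|\kappa\|\le2q^{e/4}$.
\end{claim}

\begin{proof}
Take absolute values, bound the product over the soft edges by $2$, and keep from $\mathbf 1$ only the condition that the values in each ribbon are distinct. The resulting operator is a product of one operator for each ribbon, which carries the hard edges having that ribbon as their home.

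Such an operator is block diagonal with respect to the values of the passive nodes. As $|f|\le1$, the squared Hilbert--Schmidt norm of a block is at most the expectation, over the active nodes, of $\mathbf 1[\text{values distinct}]\prod|f|$. Suppose that $e'$ of the edges join two active nodes and that $e''$ lie in pencils. The expectation is at most $q^{e'}$ by~(K2), and at most $q^{e''}$ by~(K3). So the operator has norm at most $q^{(e'+e'')/4}$.
\end{proof}

\begin{claim}\label{second}
We have $\|\kappa\|\le2^tq^{K(t-2k')/4-e/8}$.
\end{claim}

\begin{proof}
We use $\|\kappa\|^4\le\operatorname{tr}(\kappa\kappa^*\kappa\kappa^*)$. Take four copies of the shape, arranged in a cycle and glued alternately along their outer right and outer left ends, with $I$ common to all of them. This gives a graph with $4e$ hard edges and, besides $I$, with $4v-2\alpha-2\beta=2t$ nodes. In the rest of the proof, `node' refers to these $2t$ nodes. Since no edge lies inside an outer end, the hard and soft edges together form a simple graph. The trace is the expectation, over independent uniform values of the nodes, of the product of all edge factors and of four indicators.

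Split this expectation according to the partition of the nodes into classes of equal value. Fix a partition for which the indicators can be nonzero, and let it have $2t-\iota$ classes. Its contribution is $N^{-\iota}$ times an expectation over independent values of the classes, restricted to the event that these are distinct and avoid $I$.

Call a node \emph{lonely} if its class is a singleton. At most $2\iota$ nodes are not lonely. A hard edge $yy'$ at a lonely node $y$ is \emph{clean} if no other edge at $y$, hard or soft, leads to the class of $y'$. This is automatic if $y'$ is lonely or belongs to $I$. It is also automatic if $y$ is an inner vertex of a ribbon, since all neighbours of $y$ then lie in that ribbon. A node is \emph{good} if it is lonely, lies on fewer than $r$ hard edges, and lies on at least one clean edge. We show that the number $g$ of good nodes satisfies
\begin{equation}\label{good}
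g\ge2t-4k'-10\iota-8e/r.
\end{equation}

At most $8e/r$ nodes lie on $r$ or more hard edges, and every lonely inner vertex lies on a clean edge. For a chain consisting of one ribbon, all but at most $4k$ nodes are inner vertices. This proves~\eqref{good} when $k'=k$.

Now consider a core. Let $(G,A,B)$ be one of its ribbons, transposed if it stands to the right of the middle. Let $X$ be the corresponding set from~\eqref{X}, with $X=\emptyset$ for the middle ribbon. The nodes in $X$ are not lonely. There are $|A|$ disjoint paths from $A$ to $B\cup X$, and we let the \emph{partner} of $y\in A\setminus(B\cup X)$ be its successor on its path. There are also $|B|$ disjoint paths from $A$ to $B$, and we let the partner of $y\in B\setminus A$ be its predecessor. The edge to a partner joins a node outside $A$ to a node outside $B$. So it joins two active nodes, does not lie inside an outer end, and is hard.

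In this way every lonely node that is not an inner vertex gets a partner. A node is active in at most two ribbons of the four copies, so it serves as a partner at most four times. Hence at most $8\iota$ nodes have a partner that is not lonely. This proves~\eqref{good} for cores.

For a good node $y$, let $s(y)\in\{1,\ldots,r\}$ be its number of clean edges. No soft edge joins two good nodes, and a hard edge between good nodes is clean. Order the good nodes at random, and keep those that precede all their good neighbours. Each $y$ is kept with probability at least $1/(s(y)+1)$. So there is a set $J$ of pairwise nonadjacent good nodes with $\sum_{y\in J}s(y)\ge g/2$.

Fix the values of all classes outside $J$. The edges that avoid $J$ contribute a factor of absolute value at most $2$. For $y\in J$, let $\psi_y$ be the product of the edge factors at $y$, times the indicator that the value of $y$ avoids $I$ and the fixed values. Then $|\psi_y|\le2$, and~(K4) gives $|\E\psi_y|\le q^{Ks(y)}+2\ell/N$.

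The indicator that the values on $J$ are distinct equals the sum, over all permutations $\pi$ of $J$, of $\operatorname{sgn}(\pi)$ times the indicator that the values are constant on the cycles of $\pi$. A permutation that moves exactly the set $J'$ contributes at most $(2/\sqrt N)^{|J'|}\prod_{y\in J\setminus J'}|\E\psi_y|$, and there are at most $\ell^{|J'|}$ such permutations. Since $4\ell/\sqrt N\le q^{Kr}$, the expectation over $J$ has absolute value at most
\[
\prod_{y\in J}\Big(q^{Ks(y)}+\frac{4\ell}{\sqrt N}\Big)\le4^tq^{Kg/2}.
\]
There are at most $\ell^{2\iota}$ partitions with $2t-\iota$ classes. With~\eqref{good} and $r=8K$ we obtain
\[
\|\kappa\|^4\le2\cdot4^t\,q^{K(t-2k')-e/2}\sum_{\iota\ge0}\big(\ell^2q^{-5K}/N\big)^\iota\le4^{t+1}q^{K(t-2k')-e/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{norms}]
The geometric mean of Claims~\ref{first} and~\ref{second} gives $\|\kappa\|\le2^tq^{K(t-2k')/8+e/16}$. By~\eqref{oneshape}, the norm in question is at most
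\[
\sum_{e\ge0}\ell^{5t+2e}\cdot4\ell^t\cdot2^tq^{K(t-2k')/8+e/16}\le(16\ell^6)^t\,q^{K(t-2k')/8}\le q^{Kt/16-Kk'/4}=\theta^{2t-8k'}.
\]
Here we used $\ell^2q^{1/16}\le\frac12$ and $16\ell^6\le q^{-1/16}$.
\end{proof}

\subsection{Truncation}

\begin{proof}[Proof of Theorem~\ref{general}]
Put $z:=1/\theta$ and $p:=z^2/N$. For $|S|\le2k$, define
\begin{equation}\label{solution}
x_0(S):=\sum_Gp^{|V(G)|}\prod_{uv\in E(G)}f(u,v).
\end{equation}
The sum runs over the graphs $G$ with $S\subseteq V(G)\subseteq\Omega$ that have at most $50k^2$ vertices outside $S$, none of them isolated. Summing over the edges inside $S$ shows that $x_0(S)=0$ if $S$ is incompatible. The matrix $\widehat M$ with entries $p^{-(|S|+|T|)/2}x_0(S\cup T)$ is equal to $\sum_tM_t'z^t$.

Put $t_0:=100k^2$. Then $M_t'=M_t$ for $t\le t_0$, and $M_t'=0$ for $t>t_0+2k$. Also $t_0+2k\le\ell/8$, so Proposition~\ref{norms} applies to all coefficients that occur below. Let
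\[
\widehat L:=\sum_{t\le t_0}L_tz^t,\qquad\widehat Q:=\sum_{t\le t_0}Q_tz^t.
\]
Here $L_0$ is the identity matrix. The matrix $Q_0$ is diagonal, and its entry at $U$ is the product of $1+f$ over all pairs in $U$. This lies in $[\frac12,2]$ if $U$ is compatible.

By Proposition~\ref{LQL}, the terms of order at most $t_0$ in $\widehat M-\widehat L\widehat Q\widehat L^T$ cancel. Hence, by Proposition~\ref{norms},
\begin{equation}\label{error}
\|\widehat M-\widehat L\widehat Q\widehat L^T\|\le\sum_{t>t_0}3(t+1)^2\theta^{t-16k}\le\theta^{34k^2}.
\end{equation}

Let $\Pi$ be the coordinate projection onto the compatible sets. Proposition~\ref{norms} gives $\widehat Q=\Pi\widehat Q\Pi\succeq\frac14\Pi$. The matrix $\widehat L-L_0$ has norm at most $\theta^{-8k}$, and its $(A,B)$ entry vanishes unless $|A|>|B|$. Therefore $\Pi\widehat L^T\Pi$ is invertible on the range of $\Pi$, with an inverse of norm at most $(k+1)\theta^{-8k^2}\le\theta^{-9k^2}$. So every $u$ in the range of $\Pi$ satisfies
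\begin{equation}\label{lower}
u^T\widehat L\widehat Q\widehat L^Tu\ge\tfrac14\|\Pi\widehat L^Tu\|^2\ge\tfrac14\theta^{18k^2}\|u\|^2.
\end{equation}
As $\widehat M=\Pi\widehat M\Pi$, it follows from~\eqref{error} and~\eqref{lower} that $\widehat M$ is positive semidefinite. Hence so is the moment matrix of $x_0$.

The row of $\widehat L$ indexed by $\emptyset$ is the unit vector at $\emptyset$, and $Q_0(\emptyset,\emptyset)=1$. So $x_0(\emptyset)\in[\frac12,2]$. The first inequality in~\eqref{lower}, applied to the unit vector at $\{v\}$, together with~\eqref{error} gives $x_0(\{v\})/p\ge\frac15$. Thus $x:=x_0/x_0(\emptyset)$ has objective value at least $Np/10=q^{-K/16}/10$.
\end{proof}

\section{A kernel on words of constant weight}\label{construction}

In this section we prove Proposition~\ref{exists}. Put $\omega:=w/n$, $m:=\eps^2n$ and $b:=\omega_0^{-1/2}$. Implied constants may depend on $\omega_0$. All inequalities are meant for $\eps$ small in terms of $\omega_0$, and $n$ large in terms of $\omega_0$ and $\eps$. Recall that $q=e^{-m/150}$, and put
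\[
N:=\lceil q^{-24K^2}\rceil,\qquad r_1:=\lceil\ln^3(1/\eps)\rceil .
\]
Then $r_1\ge100K^2$ and $\ln N=O(m\ln^2(1/\eps))$.

For a word $y$, put $\hat y_c:=(y_c-\omega)/\sqrt{\omega(1-\omega)}$, so that $|\hat y_c|\le b$. Define $\ip ay:=\frac1n\sum_c\hat a_c\hat y_c$. If $a\in F$, then $|\ip ay|\le b$ for every word $y$. If also $y\in F$, then
\[
\ip ay=1-d_H(a,y)/d_0.
\]
Let $\mu$ be the measure on $\F_2^n$ under which the coordinates are independent with mean $\omega$. Then $\mu(F)\ge1/(n+1)$, and conditioning on $F$ gives the uniform measure on $F$.

\subsection{The distribution of the values}

Let $\|\cdot\|_p$ denote the $L^p$ norm for the normal distribution with mean $0$ and variance $1/n$. An orthonormal basis of $L^2$ is given by the Hermite polynomials $h_i(\sqrt n\,s)$, where
\begin{equation}\label{hermite}
e^{\zeta t-\zeta^2/2}=\sum_{i\ge0}h_i(t)\,\zeta^i/\sqrt{i!}.
\end{equation}
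Cauchy's estimate at radius $\sqrt i$ gives $|h_i(t)|\le e^{\sqrt i|t|+i/2}$. We use three further classical facts (see~\cite{janson,rivlin}).
\begin{itemize}
\item Hypercontractivity: a polynomial $P$ of degree at most $j$ satisfies $\|P\|_4\le3^{j/2}\|P\|_2$.
\item Jackson's theorem: a $1$-Lipschitz function on $[-1,1]$ is uniformly within $O(1/j)$ of a polynomial of degree $j$.
\item Chebyshev's bound: a polynomial of degree $j$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|s|)^j$ for $|s|\ge1$.
\end{itemize}

Put $\tau:=\exp(-\eps^{3/2}n)$. By Jackson's theorem, there is a polynomial $\chi_0$ of degree $O(1/\eps)$ that maps $[-b,b]$ into $[0,1]$, is at least $\frac34$ for $|s|\le\eps/2$, and is at most $\frac14$ for $\eps\le|s|\le b$. Let $\chi(s)$ be the probability that a majority of $\lceil8\eps^{3/2}n\rceil$ independent trials succeed, each with probability $\chi_0(s)$. Then $\chi$ is a polynomial of degree $O(\sqrt\eps\,n)$. By Hoeffding's inequality~\cite{hoeffding},
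\begin{equation}\label{chi}
0\le\chi\le1\text{ on }[-b,b],\qquad\chi(s)\ge1-\tau\text{ if }|s|\le\eps/2,\qquad\chi(s)\le\tau\text{ if }\eps\le|s|\le b.
\end{equation}

\begin{lemma}\label{poly}
Let $j:=\lceil10^{-4}m\rceil$. There is a polynomial $P$ of degree at most $j$ such that $\varphi:=\chi P-1$ is orthogonal to all polynomials of degree at most $j$, and
\[
\|\varphi\|_2\le1,\qquad|P(s)-1|\le e^{-m/60}\text{ if }|s|\le\eps,\qquad|\chi(s)P(s)|\le\sqrt\tau\text{ if }\eps\le|s|\le b.
\]
\end{lemma}

\begin{proof}
By~\eqref{chi} we have $\|1-\chi\|_4^4\le3e^{-m/8}$. Here the range $|s|>b$ contributes only $e^{-\Omega(n)}$, by Chebyshev's bound. So H\"older's inequality and hypercontractivity give $\|(1-\chi)P\|_2\le e^{-m/33}\|P\|_2$ for every $P$ of degree at most $j$. Consequently, there is such a $P$ for which the orthogonal projection of $\chi P$ onto the polynomials of degree at most $j$ equals $1$. It satisfies $\|P-1\|_2\le2e^{-m/33}$, and $\|\varphi\|_2\le\|P-1\|_2+\|(1-\chi)P\|_2\le1$.

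For $|s|\le\eps$, the Hermite expansion gives
\[
|P(s)-1|\le2e^{-m/33}\sqrt{j+1}\,e^{\sqrt{jm}+j/2}\le e^{-m/60}.
\]
Chebyshev's bound now gives $|P|\le2(2b/\eps)^j\le\tau^{-1/2}$ on $[-b,b]$.
\end{proof}

For two words $a,y\in F$ with $s=\ip ay$, we draw a random number $f(a,y)$ as follows:
\begin{equation}\label{rule}
f(a,y):=\begin{cases}P(s)-1&\text{with probability }\chi(s)\cdot\mathbf 1[|s|<\eps],\\-1&\text{otherwise.}\end{cases}
\end{equation}
Given the words, these choices are independent for different pairs. By Lemma~\ref{poly} and~\eqref{chi}, the conditional means given the words satisfy
\begin{equation}\label{means}
|\E f(a,y)-\varphi(s)|\le\sqrt\tau,\qquad\E|f(a,y)|\le\mathbf 1[|s|>\eps/2]+2e^{-m/60}.
\end{equation}
Note also that $|\varphi|\le2$ on $[-b,b]$.

\subsection{Computing the correlations}

\begin{lemma}\label{product}
Let $a_1,\ldots,a_s\in F$, where $1\le s\le r_1$ and $|\ip{a_i}{a_{i'}}|\le\eps^{1/3}$ for $i\ne i'$. Let $y$ have distribution $\mu$. Then
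\[
\Prob\big(|\ip{a_i}y|>\eps/2\text{ for all }i\big)\le2^se^{-sm/9},\qquad\Big|\E\prod_i\varphi(\ip{a_i}y)\Big|\le q^{3Ks}.
\]
\end{lemma}

\begin{proof}
Put $t_i:=\sqrt n\ip{a_i}y$, and consider the entire function $\Gamma(\zeta):=\E\exp\sum_i(\zeta_it_i-\zeta_i^2/2)$. For small complex $\xi$ we have $\ln\E e^{\xi\hat y_c}=\xi^2/2+O(|\xi|^3)$. Apply this with $\xi=n^{-1/2}\sum_i\zeta_i(\hat a_i)_c$ and sum over $c$. Writing $|\zeta|:=\sum_i|\zeta_i|$, we find
\begin{equation}\label{Gamma}
\ln|\Gamma(\zeta)|\le|\zeta|^2\big(\eps^{1/3}+O(|\zeta|/\sqrt n)\big),
\end{equation}
whenever $|\zeta|/\sqrt n$ is below a constant depending on $\omega_0$.

For the first bound, fix the signs of the $t_i$, and take $\zeta_i=\pm\sqrt m/2$ with these signs. By Markov's inequality, the probability that all $t_i$ exceed $\sqrt m/2$ in absolute value and have these signs is at most $e^{-sm/8}\Gamma(\zeta)$. By~\eqref{Gamma}, this is at most $e^{-sm/9}$.

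For the second bound, write $\varphi(\ip{a_i}y)=\sum_{j<\nu\le D}c_\nu h_\nu(t_i)$, where $D=O(\sqrt\eps\,n)$ and $|c_\nu|\le1$. By~\eqref{hermite}, $\E\prod_ih_{\nu_i}(t_i)$ is $\prod_i\sqrt{\nu_i!}$ times the coefficient of $\prod_i\zeta_i^{\nu_i}$ in $\Gamma$. Put $\Lambda:=\eps^{-1/20}$ and $\Sigma:=\sum_i\nu_i\le sD$, and consider the torus $|\zeta_i|=\Lambda\sqrt{\nu_i}$. There we have $|\zeta|^2\le\Lambda^2s\Sigma$ and $|\zeta|/\sqrt n=O(\Lambda s\eps^{1/4})$. So~\eqref{Gamma} gives $|\Gamma|\le e^\Sigma$, and Cauchy's estimate yields
\[
\Big|\E\prod_ih_{\nu_i}(t_i)\Big|\le(e/\Lambda)^\Sigma .
\]
Summing over all $\nu_i>j$ gives at most $(e/\Lambda)^{js}\le\eps^{js/25}\le q^{3Ks}$.
\end{proof}

Call a tuple of at most $r_1$ words of $F$ \emph{generic} if the empirical distribution of its $n$ columns is within total variation distance $\sqrt\eps$ of the distribution of independent bits with mean $\omega$. Subtuples of a generic tuple are generic. Two words $a,a'$ in a generic tuple satisfy $|\ip a{a'}|\le2b^2\sqrt\eps\le\eps^{1/3}$.

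In the next two lemmas, $y$ is uniform in $F$, and expectations are over $y$ and over the choices in~\eqref{rule}.

\begin{lemma}\label{generic}
Let $(a_1,\ldots,a_s,b_1,\ldots,b_{s'})$ be generic.
\begin{enumerate}[(i)]
\item We have $\E\prod_i|f(a_i,y)|\le q^{2s}$.
\item Suppose that $1\le s\le r$, and let $W$ be a function of $f(b_1,y),\ldots,f(b_{s'},y)$ with $|W|\le1$. Then $|\E\,W\prod_if(a_i,y)|\le q^{2Ks}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the second bound in~\eqref{means}, expand the product, and apply the first bound of Lemma~\ref{product} together with $\mu(F)\ge1/(n+1)$. This gives at most $(e^{-m/10}+2e^{-m/60})^s\le q^{2s}$, which proves~(i).

For~(ii), put $\Phi(y):=\prod_i\varphi(\ip{a_i}y)$. By~\eqref{means}, replacing $\prod_if(a_i,y)$ by $\Phi(y)$ changes the expectation by at most $s2^s\sqrt\tau$. Let $H$ be the group of coordinate permutations that fix all $b_i$. Both $F$ and the function $\E[W\mid y]$ are invariant under $H$. So we may replace $\Phi$ by its average over $H$, and the Cauchy--Schwarz inequality gives
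\begin{equation}\label{CS}
|\E\,W\Phi|^2\le(n+1)\,\E_{\pi\in H}\,\E_{y\sim\mu}\prod_i\varphi(\ip{a_i}y)\,\varphi(\ip{\pi a_i}y).
\end{equation}

The orbits $C$ of $H$ on the coordinates are the classes of equal columns of $(b_1,\ldots,b_{s'})$. By genericity, $\frac1n\sum_C|\sum_{c\in C}(\hat a_i)_c|\le2b\sqrt\eps$. Hence $|\E_\pi\ip{a_i}{\pi a_{i'}}|\le2b^2\sqrt\eps$ for all $i,i'$. The number of common ones of $a_i$ and $\pi a_{i'}$ is a sum of independent hypergeometric variables. By Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, all $|\ip{a_i}{\pi a_{i'}}|$ are therefore at most $\eps^{1/3}$, except with probability $e^{-\Omega(\eps n)}$.

Outside this exceptional event, Lemma~\ref{product} applies to the $2s$ words $a_i,\pi a_i$. So the right hand side of~\eqref{CS} is at most $(n+1)(q^{6Ks}+4^se^{-\Omega(\eps n)})$. Since $q^{Kr}=\exp(-O(\eps^2\ln^2(1/\eps)n))$, both error terms are negligible, and~(ii) follows.
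\end{proof}

\begin{lemma}\label{soft}
Let words $a_i,b_i,c_i\in F$ be as in~(K4). Suppose that any at most $r_1$ distinct words among them form a generic tuple. Then
\[
\Big|\E\prod_if(a_i,y)\prod_if(b_i,y)\prod_i(1+f(c_i,y))\Big|\le\tfrac12q^{Ks}.
\]
\end{lemma}

\begin{proof}
Collect equal words $c_i$, and write the last product as $\prod_c(1+g_c)$, where $c$ runs over the distinct words and $1+g_c$ is a power of $1+f(c,y)$. Then $|g_c|\le1$ and $|g_c|\le2\ell|f(c,y)|$. Put $s_1:=2Ks$. As in~\eqref{cap},
\[
\prod_c(1+g_c)=\sum_{|J|<s_1}\ \prod_{c\in J}g_c+\sum_{|J|=s_1}\ \prod_{c\in J}g_c\prod_{c>\max J}(1+g_c).
\]
Since $2r+s_1\le r_1$, Lemma~\ref{generic}(ii) shows that the first sum contributes at most $\ell^{s_1}q^{2Ks}$. By Lemma~\ref{generic}(i), the second sum contributes at most $2\ell^{s_1}(2\ell q^2)^{s_1}$. Each of these is at most $\frac14q^{Ks}$.
\end{proof}

\subsection{Choosing the set \texorpdfstring{$\Omega$}{Omega}}

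\begin{proof}[Proof of Proposition~\ref{exists}]
Let $\Omega$ consist of $N$ independent uniform words of $F$. Draw $f$ on all pairs according to~\eqref{rule}, and put $f:=0$ on the diagonal. Then~(K1) holds, and $f=-1$ on the required pairs. We show that the other properties hold with probability tending to $1$ as $n\to\infty$.

By Hoeffding's inequality under $\mu$, a given tuple of at most $r_1$ sample words fails to be generic with probability at most $(n+1)^{r_1}2^{2^{r_1}}e^{-2\eps n}$. As $r_1\ln N\le\eps n$, the event $\mathcal G$ that all such tuples are generic has probability tending to $1$. On $\mathcal G$ the $N$ words are distinct.

\emph{Properties (K3) and (K4).} Fix the at most $3\ell$ sample indices in an instance of one of these conditions. Condition on the corresponding words, and assume that they do not violate $\mathcal G$. The terms of the average over $y\in\Omega$ that belong to the other indices are independent, identically distributed and bounded by $2$. Their mean is bounded by Lemma~\ref{generic}(i) or Lemma~\ref{soft}. The remaining terms change the average by $O(\ell/N)$. By Hoeffding's inequality, the average is within $N^{-2/5}\le\frac12q^{Kr}$ of this mean, except with probability $\exp(-\Omega(N^{1/5}))$. There are only $\exp(O(\ell\ln N))$ instances, and $N\ge q^{-24}$, so a union bound applies.

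\emph{Property (K2).} For a graph $H$, let $\delta(H)$ be the probability that a uniform map $V(H)\to\Omega$ is injective and sends every edge to a pair with $f=-1$. Call $H$ \emph{sparse} if its vertices can be ordered so that each has at most $r_1$ earlier neighbours. Revealing the words in this order and using Lemma~\ref{generic}(i), we get $\E[\mathbf 1_{\mathcal G}\,\delta(H)]\le q^{2|E(H)|}$ for sparse $H$. There are at most $\ell^{2e}$ graphs with $e$ edges, at most $\ell$ vertices and no isolated vertex. So by Markov's inequality, with probability tending to $1$,
\begin{equation}\label{density}
\delta(H)\le(q/2)^{|E(H)|}
\end{equation}
for all sparse $H$ with at most $\ell$ vertices.

If $H$ is not sparse, then it has a subgraph of minimum degree larger than $r_1$. Hence it has a minimal nonempty subgraph $H'$ with $|E(H')|\ge r_1|V(H')|/3$. By minimality, every subgraph of $H'$ has average degree at most $2r_1/3+2\le r_1$, so $H'$ is sparse. Now~\eqref{density} gives $\delta(H')<N^{-|V(H')|}$, which forces $\delta(H')=0$ and so $\delta(H)=0$. Thus~\eqref{density} holds for all graphs with at most $\ell$ vertices. Finally, $|f|\le\mathbf 1[f=-1]+q/2$. Expanding the product in~(K2) and using~\eqref{density} gives the bound $(q/2+q/2)^{|E(H)|}$.
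\end{proof}

\section{Concluding remarks}

The solution~\eqref{solution} is supported on sets in which all distances lie strictly between $(1-\eps)d_0$ and $(1+\eps)d_0$. So Theorem~\ref{main} remains true if the program~\eqref{Ak} also forbids distances of at least $(1+\eps)d_0$.

Theorem~\ref{main} concerns the relaxations, and it gives no new lower bound on $A(n,d,w)$ itself. It leaves two possibilities. Either there are codes whose rate has order $\eps^2\ln(1/\eps)$ for arbitrarily small $\eps$, or every subexponential level of the hierarchy overestimates the rate by a factor that is unbounded as $\eps\to0$. In the second case, an upper bound of the right order needs an argument that no subexponential level of~\eqref{Ak} captures.

Our constant $10^{-8}$ is far from the constant $\frac12$ in the upper bound of~\cite{mrrw}, and it improves on the Gilbert--Varshamov bound only for extremely small $\eps$. Part of the loss comes from using only a fourth power in Claim~\ref{second}, and part from the small degree $j$ in Lemma~\ref{poly}. We do not determine the leading constant at subexponential levels.

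\end{document}
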